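# Almost Anything Goes when Heterogeneous Groups Invest Rationally under a Shared Classifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an institution keeps retraining one classifier for several groups, and individuals acquire qualifications only if it pays, the groups' qualification rates form a dynamical system. We ask which systems arise in this way. Profit maximization imposes one law: the average incentive to invest cannot increase along a ray leaving the institution's break-even state. Up to uniform approximation and the choice of wage, there is no other restriction, even for linear classifiers. Adding a fixed cost of investment extends this result to group-realizable populations. As a consequence, with two or more groups, *every* subsidy of investment costs moves some population from nearly full qualification to nearly none, in all groups and from all initial conditions. For Bayes-optimal classifiers, we determine at which states further first-order restrictions hold, and show that one passive group, however small, frees the other groups from all restrictions.

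## 1 Introduction

A classifier used in hiring or admissions determines how much it pays to be qualified. Applicants respond, the applicant pool changes, and the classifier is retrained. Long-term policies are often evaluated in models of this loop, so it matters which conclusions follow from the loop itself and which depend on the population chosen to illustrate it.

Liu, Wilson, Haghtalab, Kalai, Borgs and Chayes (2020) formalize the loop by extending the model of Coate and Loury (1993) to groups with different feature distributions. They pay particular attention to *group-realizable* populations, in which each group has its own perfect rule. In two such families they find stable equilibria that favor one group and unstable equilibria in between. In one of them they also find cycles of length two.

The model looks restrictive. Feature distributions are fixed given group and label, individuals respond to a single number per group, and the institution maximizes a utility that is affine in the qualification rates. We ask: *which dynamics can this model produce?*

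One restriction is easy to prove. Let $\tau$ be the qualification rate at which accepting everybody breaks even. As the rates move along a straight line away from $(\tau,\dots,\tau)$, the population's average incentive to invest cannot rise. We call this the *radial law* (Section 3). Our main result is its converse (Section 4). Every smooth incentive map with positive average that obeys a strict form of the law is produced exactly by halfspaces on nearly Gaussian features. With $k$ groups, the model therefore constrains one average in one direction, and leaves the $k-1$ disparities in incentives free. Section 5 treats an institution that may use any rule.

**Interventions.** For a single group, Liu et al. show that subsidizing the cost of investment creates an equilibrium with a higher qualification rate, without any realizability assumption. Their examples with several groups show that the recipient's gain can come at others' expense. We show that with two or more groups the guarantee fails for every subsidy. Fix the cost distributions before and after the subsidy. Then there is a population in which almost everybody invests without it and almost nobody invests with it. This happens within two rounds from every initial state, so it is not a matter of equilibrium selection.

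**Related work.** Our main theorem is an analogue of the Sonnenschein–Mantel–Debreu theorem on excess demand, with the radial law in the role of Walras's law. Section 6 discusses this connection and the sources of our techniques.

## 2 A Dynamic Model of Investment and Retraining

We recall the model of Liu et al. and rewrite the institution's utility in convenient coordinates.

### 2.1 Notation

There are $k\ge2$ groups, with proportions $n=(n_a)$, all positive. A member of group $a$ has a label $Y\in\{0,1\}$ and features $X$ drawn from a fixed distribution that depends on $a$ and $Y$. The *state* $\pi\in[0,1]^k$ lists the fraction of each group with $Y=1$.

A rule $\theta\in\Theta$ sees only $X$. Its true and false positive rates on group $a$ are $\mathrm{TPR}_a(\theta)$ and $\mathrm{FPR}_a(\theta)$, and we put $\beta_a=\mathrm{TPR}_a-\mathrm{FPR}_a$. We write $\mathbf 1$ for the all-ones vector and $|\cdot|$ for the Euclidean norm. The relation $v\gg0$ means that every entry is positive. *Smooth* means $C^\infty$ on a neighborhood of the domain.

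### 2.2 Model Description

**Individuals.** Acceptance pays a wage $w>0$. Becoming qualified has a cost, with CDF $G_a$ in group $a$. Under rule $\theta$ the return to qualification is $w\beta_a(\theta)$, so a fraction $G_a(w\beta_a(\theta))$ invests.

**The institution.** A true positive earns $p>0$ and a false positive costs $c>0$. At state $\pi$ the institution chooses a maximizer $\theta^{br}(\pi)$, assumed to exist, of
$$\sum_a n_a\big[p\,\pi_a\mathrm{TPR}_a(\theta)-c(1-\pi_a)\mathrm{FPR}_a(\theta)\big].$$
Put $\tau=c/(p+c)$ and $x=\pi-\tau\mathbf 1$. Then $x$ ranges over a box $Q$ with $0$ in its interior, and we regard functions of $\pi$ as functions of $x$ when convenient. After division by $(p+c)\tau(1-\tau)$, the utility becomes
$$u(\theta,x)=n\cdot\beta(\theta)+x\cdot q(\theta),\qquad q_a=n_a\Big(\frac{\mathrm{TPR}_a}{\tau}+\frac{\mathrm{FPR}_a}{1-\tau}\Big).\tag{1}$$
The map $(\mathrm{TPR},\mathrm{FPR})\mapsto(\beta,q)$ is a linear bijection of $\mathbb R^{2k}$.

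**Dynamics.** The *incentive map* and the *average incentive* are
$$b(\pi)=w\,\beta(\theta^{br}(\pi)),\qquad B=n\cdot b .$$
The state evolves by $\Phi_G=G\circ b$, where $G=(G_a)$ acts coordinatewise. An *equilibrium* is a fixed point of $\Phi_G$.

**Instances.** Throughout, $n$, $p$ and $c$ are arbitrary but fixed. An *instance* consists of the feature distributions, the class $\Theta$ and the wage. It *realizes* a map $b$ if $b$ is its incentive map however ties are broken. We call an instance

- *linear* if $\Theta$ consists of the halfspaces $\{X: h\cdot X\ge0\}$ with $|h|=1$;
- *group-realizable* if for each $a$ some rule has $\beta_a=1$;
- *$\epsilon$-realizable* if one rule has $\mathrm{TPR}_a\ge1-\epsilon$ and $\mathrm{FPR}_a\le\epsilon$ for all $a$.

## 3 The Radial Law

By (1), the institution maximizes the average incentive when $x=0$. Elsewhere it trades that incentive against a term proportional to $x$. Call a function $F$ on $Q$ *radially non-increasing* if $F(tx)\ge F(x)$ for all $x\in Q$ and $t\in[0,1]$.

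**Proposition 3.1 (Radial law).** *In every instance, $B$ is radially non-increasing.*

*Proof.* Let $0\le t<1$, let $\theta$ be optimal at $x$, and let $\theta'$ be optimal at $tx$. By (1),
$$0\le\big[u(\theta',tx)-u(\theta,tx)\big]+t\big[u(\theta,x)-u(\theta',x)\big]=(1-t)\,n\cdot\big(\beta(\theta')-\beta(\theta)\big).\qquad\blacksquare$$

For one group, the same argument says that the dynamics are single-peaked. For several groups, the law says nothing about any particular group, and it does not compare states on different rays.

## 4 Linear Rules and Group Realizability

One might expect further laws for a simple class of rules, or for a population that is easy to classify. The next theorem rules this out.

**Theorem 4.1 (Converse of the radial law).** *Let $b:Q\to\mathbb R^k$ be smooth. Suppose that $B=n\cdot b$ is positive and that, for some $\gamma>0$,*
$$x\cdot\nabla B(x)\le-\gamma|x|^2\qquad\text{for all }x\in Q.\tag{2}$$
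*Let $\epsilon>0$.*

*(i) For every sufficiently large wage, $b$ is realized by a linear instance in $\mathbb R^{k+1}$ whose feature densities are all within a factor $1\pm\epsilon$ of the standard Gaussian density.*

*(ii) For some constant $K>0$, the map $b+K\mathbf 1$ is realized by a linear instance in $\mathbb R^{k+2}$ that is both group-realizable and $\epsilon$-realizable.*

In (ii), adding the fixed cost $K$ to every individual's cost gives exactly the dynamics $G\circ b$.

We describe the idea here and give the proof in Appendix A. The optimal utility $V(x)=\max_\theta w\,u(\theta,x)$ is convex, and by (1) it satisfies $V-x\cdot\nabla V=B$. This equation determines $V$ only up to a function that is homogeneous of degree one. Condition (2) makes every solution convex along rays, and adding a large multiple of $|x|$ makes it convex in all directions. The tangent planes of $V$, together with $b$, then prescribe a menu of error rates. Inverting the hemispherical transform produces feature distributions on which halfspaces offer this menu.

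An approximation argument (Appendix B) closes the gap between (2) and the radial law.

**Corollary 4.2 (Characterization).** *For a continuous map $b:Q\to[0,\infty)^k$, the following are equivalent:*

*(a) $n\cdot b$ is radially non-increasing;*

*(b) $b$ is a uniform limit of incentive maps;*

*(c) $b$ is a uniform limit of maps satisfying the hypotheses of Theorem 4.1.*

Call a cost CDF *regular* if it is an increasing bijection of $[0,1]$. For regular costs, it follows that a continuous map $\Psi:[0,1]^k\to(0,1)^k$ is a uniform limit of dynamics of the model if and only if $\sum_an_aG_a^{-1}(\Psi_a)$ is radially non-increasing.

### 4.1 Arbitrary Dynamics

Since the law concerns only an average, a single group can absorb it.

**Corollary 4.3 (Universality).** *Let $f:[0,1]^{k-1}\to[0,1]^{k-1}$ be smooth. There are a group-realizable linear instance and a uniform cost distribution, common to all groups, for which*
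$$\Phi_G(\pi)=\big(f(\pi_1,\dots,\pi_{k-1}),\,1\big).$$

*Proof.* Put $b_a=f_a$ for $a<k$, and define $b_k$ by $n\cdot b=k+1-|x|^2$. Since $|x|^2\le k$ and $f_a\le1$, we have $b_k\ge1$. Apply Theorem 4.1(ii) and take costs uniform on $[K,K+1]$. $\blacksquare$

So two group-realizable groups can reproduce any smooth interval map, including chaotic ones. With $k$ groups, the equilibrium set can be $E\times\{1\}$ for any nonempty compact $E\subset[0,1]^{k-1}$. To see this, take $f(v)=v+g(v)(e-v)$, where $e\in E$ and $g$ is a smooth function into $[0,1]$ that vanishes exactly on $E$.

### 4.2 No Subsidy Is Safe

A *subsidy* is a pair $(G,\bar G)$ of profiles of regular CDFs such that $\bar G_a\ge G_a$ for every group, and $\bar G_a>G_a$ on $(0,1)$ for at least one. For one group this is the notion in Proposition 5.2 of Liu et al. It includes universal subsidies as well as subsidies reserved for the group with the highest costs.

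**Theorem 4.4 (Every subsidy can backfire).** *For every subsidy $(G,\bar G)$ and every $\eta\in(0,1)$, there is a linear instance with a smooth incentive map such that*
$$\Phi_G^{\,t}(\pi)_a>1-\eta\qquad\text{and}\qquad\Phi_{\bar G}^{\,t}(\pi)_a<\eta\tag{3}$$
*for every initial state $\pi$, every group $a$ and every $t\ge2$. If a suitable fixed cost is added to all costs, the instance can also be made group-realizable and $\epsilon$-realizable, for any $\epsilon>0$.*

Both dynamics are continuous, so both have equilibria, and (3) applies to all of them. The theorem follows from Corollary 4.2, Theorem 4.1 and the next lemma.

The idea is to confine the incentives to a curve. The two cost profiles map this curve to two disjoint curves of states. The institution's best response rewards qualification on the first of these and not on the second.

**Lemma 4.5.** *There is a continuous map $b:[0,1]^k\to[0,1]^k$, with every coordinate radially non-increasing, such that (3) holds for every incentive map that is uniformly close enough to $b$.*

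*Proof.* Relabel the groups so that $\bar G_1>G_1$ on $(0,1)$. Put $S_a=\bar G_a\circ G_a^{-1}$ and $S=(S_a)$, so that $S_1(s)>s$ on $(0,1)$.

Choose an interval $[s_0,s_N]\subset(0,1)$ with $s_0<\tau<s_N$, $s_N>1-\eta$, and $S_a(s_0)<\eta$ for all $a$. Subdivide it by equally spaced points $s_j$. Take the spacing $\delta$ so small that $s_{N-1}\ge\tau$ and $S_1(s)\ge s+2\delta$ on the interval. Put $\lambda_N=s_N$ and choose, going downwards,
$$0<\lambda_j<\min\{s_0,\ \lambda_{j+1}/2,\ S_2^{-1}(\lambda_{j+1})\}.$$
The piecewise linear function with $\lambda(s_j)=\lambda_j$ is increasing and convex, and $\lambda(\tau)\le\lambda_{N-1}<\tau$. Define
$$\Lambda(s)=(s,\lambda(s),s,\dots,s),\qquad D=\{\pi\in[0,1]^k:\ s_0\le\pi_1\le s_N,\ \pi_2\ge\lambda(\pi_1)\}.$$
The set $D$ is compact and convex, and it contains $\tau\mathbf 1$ and the curve $\Lambda$.

The curve $S\circ\Lambda$ misses $D$. Indeed, suppose that $s\in[s_j,s_{j+1}]$ and $S_1(s)\le s_N$. Then $j+2\le N$ and
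$$\lambda(S_1(s))\ge\lambda_{j+2}>S_2(\lambda_{j+1})\ge S_2(\lambda(s)).$$
Let $3r>0$ be the distance between this curve and $D$. Let $\psi$ be continuous and non-increasing, equal to $s_N$ on $[0,r]$ and to $s_0$ on $[2r,\infty)$. Put
$$b(\pi)=G^{-1}\big(\Lambda(\psi(\operatorname{dist}(\pi,D)))\big).$$
The distance to $D$ is a nonnegative convex function vanishing at $\tau\mathbf 1$, so it is non-decreasing along rays. Hence each $b_a$ is radially non-increasing.

Now let $b'$ be uniformly close to $b$, and note that $G$ and $\bar G$ are uniformly continuous.

Without the subsidy, every state $G(b'(\pi))$ lies within $r$ of the curve $\Lambda$, hence within $r$ of $D$. The following state is therefore close to $\Lambda(s_N)=s_N\mathbf 1$.

With the subsidy, every state $\bar G(b'(\pi))$ lies within $r$ of the curve $S\circ\Lambda$, hence at distance at least $2r$ from $D$. The following state is therefore close to $S(\Lambda(s_0))$, whose entries are below $\eta$.

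This gives (3) for $t=2$ and every $\pi$, and so for all $t\ge2$. $\blacksquare$

The phenomenon does not occur when the rules are ordered by leniency, as thresholds on a single score are.

**Proposition 4.6 (Threshold rules).** *Suppose that scores have densities on $[0,1]$, that rule $\theta\in[0,1]$ accepts the scores above $\theta$, and that the optimal threshold is unique at every state. For every subsidy and every equilibrium $\pi^*$ of $\Phi_G$, some equilibrium $\bar\pi$ of $\Phi_{\bar G}$ has $\bar\pi_a\ge\pi_a^*$ for at least one group.*

*Proof.* Uniqueness makes $\theta^{br}$ continuous. Since each $q_a$ is non-increasing in $\theta$, uniqueness and (1) also make $\theta^{br}$ non-increasing in $\pi$.

Put $\theta^*=\theta^{br}(\pi^*)$ and $T(\theta)=\theta^{br}(\bar G(w\beta(\theta)))$. Then $T(\theta^*)\le\theta^*$ and $T(0)\ge0$, so $T$ has a fixed point $\bar\theta\le\theta^*$. Let $\bar\pi=\bar G(w\beta(\bar\theta))$. If $\bar\theta=\theta^*$, then $\bar\pi\ge\pi^*$. If $\bar\theta<\theta^*$, monotonicity excludes $\bar\pi\le\pi^*$. $\blacksquare$

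## 5 Beyond Linear Rules: Bayes-Optimal Assessment

Call an instance *unrestricted* if $\Theta$ contains all measurable rules. Let $f_{ay}$ be the feature densities with respect to a common measure, and put
$$d_a=f_{a1}-f_{a0},\qquad m_a=n_a\Big(\frac{f_{a1}}\tau+\frac{f_{a0}}{1-\tau}\Big).$$
By (1), the utility of a rule is the integral of the *score*
$$n\cdot d+m\cdot x\tag{4}$$
over the accepted features. An optimal rule therefore accepts where the score is positive and rejects where it is negative, up to null sets.

This structure does impose further laws. To first order, however, it does so only when all groups lie on the same side of the break-even rate. Let $\mathcal J(x)$ be the set of Jacobians at $x$ of maps that are realized by unrestricted instances and differentiable at $x$. The radial law gives $n^\top Jx\le0$ for every $J\in\mathcal J(x)$.

**Proposition 5.1 (First-order restrictions).** *Let $x\ne0$ be an interior point of $Q$.*

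*(i) If $x$ has entries of both signs, then $\mathcal J(x)$ contains every matrix with $n^\top Jx<0$.*

*(ii) If $x\ge0$, then $n^\top J\le0$ entrywise for every $J\in\mathcal J(x)$. If $x\le0$, then $n^\top J\ge0$ entrywise.*

Neither these restrictions nor the radial law constrains the other groups once one group's rate is held fixed.

**Theorem 5.2 (One passive group).** *Let $\rho\in(0,1)$ and let $P:\mathbb R^{k-1}\to\mathbb R^{k-1}$ be a polynomial map. There is an unrestricted instance in which, at every state with $\pi_k=\rho$ and for every optimal rule,*
$$(b_1,\dots,b_{k-1})=P(\pi_1,\dots,\pi_{k-1})\qquad\text{and}\qquad b_k>1.$$

Both results are proved in Appendix C. Call group $k$ *passive* if a fraction $\rho$ of its members have cost at most $1$, the rest never invest, and its rate starts at $\rho$. In the instance of Theorem 5.2 its rate then stays at $\rho$. Its share $n_k$ may be arbitrarily small.

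**Corollary 5.3.** *Let $k\ge3$ and let group $k$ be passive. For every subsidy of the other $k-1$ groups and every $\eta\in(0,1)$, there is an unrestricted instance in which those groups satisfy (3).*

*Proof.* Apply Lemma 4.5 to the $k-1$ groups, approximate the resulting map uniformly by a polynomial map, and use Theorem 5.2. $\blacksquare$

A subsidy can also harm everybody when no group is passive.

**Example 5.4 (Two groups and two tests).** Let $p=c$, $n_1=n_2$ and $w=48$. A feature is a test $j\in\{1,2\}$ together with a result $t\in[-1,1]$. The densities are
$$f_{ay}(j,t)=\tfrac16\big(\mu_{aj}+(2y-1)t\big),\qquad\mu_{11}=\mu_{22}=2,\quad\mu_{12}=\mu_{21}=1.$$
By (4), the institution accepts when $t>-s_j$, where $s_1=2x_1+x_2$ and $s_2=x_1+2x_2$. Both groups then have the incentive
$$I=8(1-s_1^2)_++8(1-s_2^2)_+,\qquad\text{and}\qquad s_1^2+s_2^2=\tfrac92(x_1+x_2)^2+\tfrac12(x_1-x_2)^2 .$$
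Let costs be uniform on $[14.25,15.25]$ in group 1 and on $[14.75,15.75]$ in group 2. The state $(3/4,1/4)$ gives $I=15$ and is an equilibrium. It is locally stable, because for small $z$ an incentive of $15+z$ is followed by $15-144z^2$.

Now lower the costs of group 1 by $0.25$, which is less than two percent. After one round, either $\pi_2=0$, or $\pi_1=1$, or $\pi_1-\pi_2=3/4$. In the first two cases $s_1^2+s_2^2\ge9/20$, and in the third $s_1^2+s_2^2\ge9/32$. The next incentive is thus at most $16-8\cdot\frac9{32}=13.75$, which is below every cost. From the second round on, nobody in either group invests.

## 6 Related Work

The model and the notion of group-realizability are due to Liu et al. (2020). Coate and Loury (1993) already observed that a lenient standard can depress investment. Mouzannar et al. (2019) and Zhang et al. (2020) study qualification dynamics under fairness constraints. Somerstep et al. (2024) and Penn and Patty (2025) study institutions that anticipate the population's response. These works derive behavior from given primitives. We are not aware of an earlier solution to the inverse problem.

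In performative prediction (Perdomo et al., 2020), learning can be chaotic (Piliouras and Yu, 2023), and stable points are PPAD-hard to find (Anagnostides et al., 2026). That framework allows a general map from rules to distributions. Here only the base rates move, and they move by rational choice, so there is a nontrivial restriction to characterize.

Hu et al. (2019) show that subsidizing the *manipulation* of features can harm both groups, and Liu et al. contrast this with subsidies for real qualification. Theorem 4.4 shows that subsidies of the second kind can reduce qualification in every group. It resembles the transfer paradox in trade (Bhagwati et al., 1983).

The form of our question comes from Sonnenschein (1973), Mantel (1974) and Debreu (1974). Dynamic counterparts include Boldrin and Montrucchio (1986), who also rationalize a prescribed map by adding a large curvature term, and Smale (1976), who uses one extra species to embed arbitrary dynamics in a competitive system.

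Several of our tools are standard. The argument for Proposition 3.1 is the usual proof that proper scoring rules are order-sensitive (see Fissler and Ziegel, 2019). Representing a menu by the tangent planes of a convex function follows Savage (1971). The hemispherical transform goes back to Funk, and we use the inversion theorem of Rubin (1999). The ridge decomposition in Appendix C is classical (see Lin and Pinkus, 1993).

## 7 Discussion and Future Work

We have obtained three results.

1. The radial law characterizes the model's continuous nonnegative incentive maps up to uniform approximation. Linear rules suffice and, up to a fixed cost, so do group-realizable populations.
2. With two or more groups, no subsidy can be shown to help on the basis of the cost distributions alone.
3. Bayes optimality adds first-order restrictions exactly when no two groups lie on opposite sides of the break-even rate. A single passive group frees the others from all restrictions.

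These results describe what the model permits, and they do not say what is typical. In particular, our constructions take the wage to be large relative to the spread of costs. This places Theorem 4.1(ii) outside the Lipschitz regime in which Liu et al. derive a guarantee from near-realizability. At a fixed wage, Theorem 4.1(i) realizes all sufficiently small positive multiples of $b$, but we do not determine the largest one. Two questions remain open: how much harm a subsidy can do at a given wage, and whether Theorem 4.4 holds for unrestricted instances without a passive group.

## A Proof of Theorem 4.1

We use the following result of Rubin (1999). Let $k\ge2$ and let $d\omega$ be the uniform probability measure on $S^k\subset\mathbb R^{k+1}$. Then the *hemispherical transform*
$$\mathcal H\varphi(h)=\int_{h\cdot\omega\ge0}\varphi(\omega)\,d\omega$$
is a bijection of the space of smooth odd functions on $S^k$.

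After decreasing $\gamma$, we may assume that the hypotheses of the theorem hold on a slightly dilated box $\Omega$, which contains $Q$ in its interior.

**Step 1: solving $V-x\cdot\nabla V=B$.** By (2), $B$ is maximal at $0$, so $\nabla B(0)=0$. By Taylor's formula, the integrand in
$$W(x)=B(0)+\int_0^1\frac{B(0)-B(tx)}{t^2}\,dt$$
is therefore smooth in $(t,x)$. Thus $W$ is smooth, $W\ge B(0)=W(0)$, and $\nabla W(0)=0$. A change of variable gives
$$W(\lambda x)=B(0)+\lambda\int_0^\lambda\frac{B(0)-B(tx)}{t^2}\,dt .$$
Differentiating at $\lambda=1$ yields $W-x\cdot\nabla W=B$. Differentiating this identity yields $\nabla^2W(x)\,x=-\nabla B(x)$. Hence, by (2),
$$\omega^\top\nabla^2W(x)\,\omega\ge\gamma\qquad\text{for }x\ne0,\ \omega=x/|x|.\tag{5}$$

For a unit vector $\omega$, let $x_\omega$ be the boundary point of $\Omega$ in direction $\omega$. It depends continuously on $\omega$, and
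$$W(x_\omega)/|x_\omega|-\omega\cdot\nabla W(x_\omega)=B(x_\omega)/|x_\omega|>0 .$$
So there is a smooth function $H$ on the unit sphere of $\mathbb R^k$ with
$$\omega\cdot\nabla W(x_\omega)<-H(\omega)<W(x_\omega)/|x_\omega| .$$
Extend $H$ to be positively homogeneous of degree one, and put $\tilde W=W+H$. On each segment $[0,x_\omega]$, the function $\tilde W$ is convex by (5), and it ends with a positive value and a negative slope. Therefore $\tilde W>0$ on $\Omega$. By compactness, its radial derivative is at most $-\gamma'$ for some $\gamma'>0$.

For a large constant $M$, define
$$N=H+M|x|,\qquad V=W+N=\tilde W+M|x| .$$
By Euler's identity, $V-x\cdot\nabla V=B$ for $x\ne0$. Also $V(0)=B(0)$ and $V(x)>M|x|$.

**Step 2: choosing $M$.** For large $M$, the following three properties hold.

*(a) $V$ is $M$-Lipschitz on $\Omega$.* The gradient of $\tilde W$ is bounded on $\Omega\setminus\{0\}$, and $|\nabla V|^2\le M^2-2M\gamma'+|\nabla\tilde W|^2$.

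*(b) $V$ is minimal at $0$.* Indeed, $N\ge0$ and $W\ge W(0)$.

*(c) $V$ is strictly convex on $\Omega$.* Let $L$ bound $\|\nabla^2W\|$ on $\Omega$ and $\|\nabla^2H\|$ on the unit sphere, and let $R=\max_\Omega|x|$. At $x\ne0$, the matrix $\nabla^2N$ annihilates $\omega=x/|x|$ and is at least $(M-L)/R$ on $\omega^\perp$. For $v=\alpha\omega+v_\perp$ with $v_\perp\perp\omega$, inequality (5) gives
$$v^\top\nabla^2V\,v\ \ge\ \gamma\alpha^2-2L|\alpha||v_\perp|+\Big(\frac{M-L}R-L\Big)|v_\perp|^2\ \ge\ \frac\gamma2|v|^2 .$$
So $V-\frac\gamma4|x|^2$ is convex on every segment that avoids $0$. Since $k\ge2$, continuity extends this to all segments.

**Step 3: a smooth menu.** The function $V$ has a corner at $0$, which we spread over a ball of parameters. Let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $y\in\mathbb R^k$ put
$$z(y)=\zeta(|y|-1)\,y .$$
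This map is smooth and onto, and it is the identity for $|y|\ge2$. When $z=z(y)$ is interior to $\Omega$, put
$$g(y)=\nabla W(z)+\zeta(2|y|-1)\nabla N(y),$$
where the second term is zero for $|y|\le1/2$. Then $g$ is smooth.

We claim that $g(y)$ is a subgradient of $V$ at $z$. If $z\ne0$, then $|y|>1$ and $\nabla N(y)=\nabla N(z)$, so $g(y)=\nabla V(z)$. If $z=0$, then $g(y)$ is either $0$ or a convex combination of $0$ and $\nabla N(y)=\lim_{t\downarrow0}\nabla V(ty)$. The first is a subgradient at $0$ by (b), and the second is one as a limit of gradients.

It follows that
$$\ell_y(x):=B(z)+x\cdot g(y)=V(z)+(x-z)\cdot g(y).$$
By (a), $|g(y)|\le M$. Together with (c) and $B>0$, this gives, for $x\in Q$,
$$-V(x)<-M|x|<\ell_y(x)\le V(x),\qquad\text{with }\ell_y(x)=V(x)\text{ if and only if }z(y)=x.\tag{6}$$

Let $\chi$ be a smooth function into $[0,1]$, equal to $1$ on $Q$ and compactly supported in the interior of $\Omega$. The map
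$$\mathcal R(y)=\chi(z(y))\,\big(b(z(y)),\,g(y)\big)\in\mathbb R^{2k},$$
extended by zero, is smooth and compactly supported. Identify $\mathbb R^k$ with the open upper hemisphere of $S^k$ through $y\mapsto(y,1)/\sqrt{1+|y|^2}$. Extend $\mathcal R$ to the lower hemisphere by oddness and to the equator by zero. The result is a smooth odd map on $S^k$.

**Step 4: proof of (i).** Let $(r_{a1},r_{a0})_a$ be the preimage of $\mathcal R$ under the linear bijection $(\mathrm{TPR},\mathrm{FPR})\mapsto(\beta,q)$. Choose smooth odd functions $\varphi_{ai}$ with $\mathcal H\varphi_{ai}=r_{ai}$. Let $\phi$ be the standard Gaussian density on $\mathbb R^{k+1}$. Give the members of group $a$ with label $i$ the density
$$\phi(X)\big(1+\varphi_{ai}(X/|X|)/w\big).$$
It integrates to one by oddness. For large $w$ it is positive and within a factor $1\pm\epsilon$ of $\phi$.

The halfspace $h$ accepts these individuals with probability $\frac12+r_{ai}(h)/w$. Hence
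$$(\beta,q)(h)=(0,q^0)+\mathcal R(h)/w$$
for a constant vector $q^0$. By (1), the quantity $w\,(u(h,x)-x\cdot q^0)$ is either $0$ or $\pm\chi(z(y))\ell_y(x)$, with the plus sign on the upper hemisphere. By (6) and $V(x)>0$, its maximizers are exactly the points $y$ of the upper hemisphere with $z(y)=x$. Each of them has $w\beta=b(x)$. This proves (i).

**Step 5: proof of (ii).** Start from the instance of Step 4, with wage $w_0$ and all densities at most $2\phi$. Let $e$ be the last unit vector of $\mathbb R^{k+1}$. Every optimal rule $h^*$ of that instance has $h^*\cdot e>0$.

Choose signs $\sigma_a\in\{-1,1\}$, not all equal. Decrease $\epsilon$ if necessary so that
$$2\epsilon\max(p,c)<(1-\epsilon)\min(p,c)\min_an_a.\tag{7}$$
Consider a member of group $a$ with label $Y$, and put $s=2Y-1$. With probability $\epsilon$ the member is *hard* and has features $(X,s\sigma_a)$, with $X$ drawn as in Step 4. Otherwise the member is *easy* and has features $s\,(\xi e,\sigma_a)$, with $\xi$ uniform on $(0,1)$.

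Write rules as $(h,v)\in\mathbb R^{k+1}\times\mathbb R$. The rule $(0,\sigma_a)$ is perfect on group $a$. Every rule $(h,0)$ with $h\cdot e>0$ is perfect on easy individuals. So the instance is group-realizable and $\epsilon$-realizable.

We show that no rule with $v\ne0$ is optimal. Fix a state, and put $\lambda=\min\{1,|v|/|h|\}$, with $\lambda=1$ if $h=0$. In a group with $\sigma_av<0$, an easy member of either label is misclassified whenever $\xi<\lambda$. Compared with $(h^*,0)$, the rule therefore loses at least
$$(1-\epsilon)\,\lambda\min(p,c)\min_an_a$$
on easy individuals, in unnormalized utility.

If $h\ne0$, the rules $(h,v)$ and $(h,0)$ differ on a hard individual only when $|h\cdot X|\le|v|$. Since the densities are at most $2\phi$, this has probability at most $2\lambda$. As $h^*$ is optimal in Step 4, the gain over $(h^*,0)$ on hard individuals is at most $2\epsilon\lambda\max(p,c)$. The same bound is trivial if $h=0$. By (7), the loss exceeds the gain.

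Among rules $(h,0)$, each $(h^*,0)$ maximizes the easy and hard parts of the utility simultaneously. So these are exactly the optimal rules, and they have
$$\beta=(1-\epsilon)\mathbf 1+\epsilon\,b/w_0 .$$
Take $w=w_0/\epsilon$ and $K=(1-\epsilon)w$. $\blacksquare$

## B Proof of Corollary 4.2

Theorem 4.1(i) shows that (c) implies (b), and Proposition 3.1 shows that (b) implies (a). Assume (a), let $B=n\cdot b$, and fix $\delta>0$.

The function $B_1=\min\{B+2\delta,\,B(0)+\delta\}$ is positive, radially non-increasing, constant near $0$, and within $2\delta$ of $B$. We smooth it by averaging over linear maps, which send rays to rays:
$$B_2(x)=\int B_1(Ax)\,\nu(A)\,dA .$$
Here $\nu$ is a smooth probability density on $k\times k$ matrices. We choose $\alpha>0$ small, and then support $\nu$ so close to $(1-\alpha)I$ that its matrices map a fixed neighborhood of $Q$ into $Q$ and $|B_2-B_1|\le\delta$ on $Q$. The function $B_2$ is positive, radially non-increasing and constant near $0$.

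It is also smooth near each $x_0\ne0$. Put $L_x=I+(x-x_0)x_0^\top/|x_0|^2$, so that $x=L_xx_0$. Substituting $A'=AL_x$ gives
$$B_2(x)=|\det L_x|^{-k}\int B_1(A'x_0)\,\nu(A'L_x^{-1})\,dA',$$
which is smooth in $x$.

Now $B_3=B_2+\delta(k-|x|^2)$ is positive and satisfies (2) with $\gamma=2\delta$. Let $P$ be a polynomial map within $\delta$ of $b$. The map $P+(B_3-n\cdot P)\mathbf 1$ is smooth, has average $B_3$, and tends uniformly to $b$ as $\delta\to0$. $\blacksquare$

## C Proofs for Section 5

With $\kappa=\tau(1-\tau)$, the densities are recovered from $(d,m)$ by
$$f_{a1}=\kappa m_a/n_a+\tau d_a,\qquad f_{a0}=\kappa m_a/n_a-(1-\tau)d_a .$$
They are nonnegative whenever $|d_a|\le\kappa m_a/n_a$.

Suppose that such functions are integrable and that $\int d_a=0$. We *normalize* them by dividing by a large wage $w$ and placing the missing mass of group $a$ on a new feature value. This value has the same probability under both labels, so it does not affect $\beta_a$. The incentive $b_a$ is then the integral of the original $d_a$ over the accepted features.

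*Proof of Proposition 5.1.* (i) The set $\mathcal J(x)$ is a convex cone. Changing the wage rescales an incentive map. To add two incentive maps with wages $w_1$ and $w_2$, mix the instances on disjoint feature spaces with weights proportional to the wages, and pay $w_1+w_2$.

Take $\mu\gg0$ and $v\in\mathbb R^k$ with $n\cdot v=1$. On features $t\in[-r,r]$ put $m=\mu$ and $d=tv$, with $r$ so small that the densities are nonnegative. The score is $t+\mu\cdot x$. If $|\mu\cdot x|<r$, the incentive near $x$ is
$$\tfrac12\big(r^2-(\mu\cdot x)^2\big)\,v ,$$
and its Jacobian is $-(\mu\cdot x)\,v\mu^\top$.

Since $x$ has entries of both signs, some $\mu_0\gg0$ has $\mu_0\cdot x=0$. For each $v$, one value of $r$ works for all $\mu$ near $\mu_0$. So the above Jacobian lies in $\mathcal J(x)$ for all such $\mu$.

Suppose that a matrix $Z$ satisfies $\operatorname{tr}(Z^\top J)\le0$ for all $J\in\mathcal J(x)$. Then $(\mu\cdot x)(v^\top Z\mu)\ge0$ for $\mu$ near $\mu_0$. The linear form $\mu\mapsto v^\top Z\mu$ therefore vanishes on a relatively open subset of $x^\perp$, and $Z^\top v=\lambda(v)\,x$ with $\lambda(v)\ge0$. The function $\lambda$ is affine and nonnegative on the hyperplane $n\cdot v=1$, so it is constant. Thus $Z=\lambda\,nx^\top$ with $\lambda\ge0$.

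By the bipolar theorem, the closure of $\mathcal J(x)$ contains the halfspace $\{J:n^\top Jx\le0\}$. A convex set in finite dimensions contains the interior of its closure, which proves (i).

(ii) Let $x\ge0$ and $x'-x\gg0$. Features with $n\cdot d>0$ have positive score at both states. A feature with $n\cdot d<0$ and nonnegative score at $x$ has $m\ne0$, so its score at $x'$ is positive. Hence $B(x')\le B(x)$. Letting $x'$ approach $x$ from all positive directions gives $n^\top J\le0$. The case $x\le0$ is symmetric, with acceptance and rejection exchanged. $\blacksquare$

*Proof of Theorem 5.2.* Write $x'=(x_1,\dots,x_{k-1})$. The powers $(\mu\cdot x')^i$ with $\mu\gg0$ span the homogeneous polynomials of degree $i$. Indeed, a linear functional that annihilates them gives a polynomial in $\mu$ that vanishes on an open set. Its coefficients are nonzero multiples of the functional's values on monomials, so the functional is zero.

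After multiplying univariate polynomials by cutoffs, we can therefore write, on the cube,
$$P(\pi_1,\dots,\pi_{k-1})=\sum_jg_j(\mu_j\cdot x').$$
Here the sum is finite, $\mu_j\gg0$, and each $g_j:\mathbb R\to\mathbb R^{k-1}$ is smooth and supported in a common interval $(-L,L)$.

Use the features $(j,t)$ with $|t|\le L$. For $a<k$ put
$$d_a(j,t)=g_{ja}'(t),\qquad m_a(j,t)=M\mu_{ja},$$
with $M$ large enough that the densities are nonnegative. Note that $\int d_a=0$.

When $\pi_k=\rho$, group $k$ contributes
$$n_k\Big(\frac\rho\tau f_{k1}-\frac{1-\rho}{1-\tau}f_{k0}\Big)$$
to the score. Since $0<\rho<1$, we can choose bounded nonnegative $f_{k1}$ and $f_{k0}$ that make this equal to $-Mt-\sum_{a<k}n_ad_a(j,t)$. The score of $(j,t)$ is then $M(\mu_j\cdot x'-t)$.

Divide all densities by a large wage $w$, and normalize the first $k-1$ groups as above. For $a<k$,
$$b_a=\sum_j\int_{-L}^{\mu_j\cdot x'}g'_{ja}(t)\,dt=P_a(\pi_1,\dots,\pi_{k-1}).$$
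Finally, place the missing mass of group $k$ on two further feature values, one for each label. The value for label $1$ is accepted and the value for label $0$ is rejected. Hence $\beta_k=1-O(1/w)$ uniformly in $x'$, and $b_k>1$ for large $w$. $\blacksquare$
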